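# Approximating Maximum Earliness and Tardiness on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We schedule $n$ non-preemptive jobs on $m$ identical machines, where $m$ is part of the input and each job has a target interval exactly as long as the job. With one additional machine, a randomized polynomial time algorithm finds a schedule whose translates come within a factor $O(\log^5 n)$ of every pair of maximum earliness and maximum tardiness attainable on $m$ machines. With no additional machine, randomized algorithms achieve a factor $O(\sqrt m\,n^{\varepsilon})$ in polynomial time for each fixed $\varepsilon>0$, and $O(\sqrt m\log n)$ in quasi-polynomial time. On $m$ machines every factor below $3/2$ is NP-hard. The same bounds hold for minimizing the maximum waiting time, and none depends on the processing times.

## 1 Introduction

When jobs are penalized for being early as well as late, moving a whole schedule along the time axis trades one penalty for the other. Ferris and Vlach [FV90] showed that this is the only trade-off on one machine, provided the cost depends only on the maximum earliness and the maximum tardiness. An optimal schedule is then a translate of one that minimizes the maximum lateness under release times. They remarked that part of their work extends to several machines. The translation argument does extend, but it does not say how to find the schedule to be translated. That is the question studied here.

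There are $n$ jobs and $m<n$ identical machines. Job $j$ has a processing time $p_j>0$, a target start time $r_j$ and a due date $d_j$. The data are integers written in binary, and we assume

$$d_j=r_j+p_j\quad\text{for all } j. \tag{1}$$

A schedule $\sigma$ gives each job a machine and a start time $S_j(\sigma)$. Jobs are not interrupted, and jobs on the same machine do not overlap. Let $X$ be the set of schedules on $m$ machines. The maximum earliness and maximum tardiness are

$$E(\sigma):=\max_j\,(r_j-S_j(\sigma))^+,\qquad T(\sigma):=\max_j\,(S_j(\sigma)+p_j-d_j)^+ .$$

If $E(\sigma)=0$, then $T(\sigma)$ is the *maximum waiting time* $\max_j (S_j(\sigma)-r_j)$. We put

$$\Delta:=\min\{T(\sigma)\mid \sigma\in X,\ E(\sigma)=0\}.$$

The following examples describe the closest earlier work and the obstacle that it leaves.

**Example 1** Garey et al. [GTW88] minimized $\max_j|S_j-r_j|$ under (1) in polynomial time for $m=1$. The optimal value is $\Delta/2$.

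**Example 2** For any $m$, list scheduling by due dates has an additive error of at most $(2-1/m)\max_jp_j$ in the maximum lateness [Gus84]. The maximum *flow* time is at least $\max_jp_j$, and for that objective first-in-first-out has ratio $3-2/m$ [BCM98, Mas04]. Such bounds give no ratio for $\Delta$, which can be arbitrarily small compared with the processing times.

**Example 3** Cieliebak et al. [CEH+04] studied time windows that exceed the processing times by a bounded slack. For integer data they showed that feasibility is polynomial when all slacks are at most 1, and NP-hard when they are at most 2. Van Bevern et al. [BNS17] gave an exact algorithm that is fixed-parameter tractable in $m$ and the slack together. Epstein and Tassa [ET04] gave an approximation scheme for the maximum start time when all $r_j$ are zero and each machine must respect a given order.

**Example 4** Let $m=2$ and $P>\ell+1$, with $\ell\ge2$. For $i=0,\dots,\ell-1$, take two jobs with target start time $iP$ and lengths $P-1$ and $P+1$. Alternating the longer jobs between the machines gives $\Delta=1$. List scheduling by due dates puts all the longer jobs on one machine, and the last of them waits for $\ell-1$. Thus errors of size $\Delta$ can accumulate without bound.

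We know of no earlier approximation ratio for $\Delta$ when $m$ is part of the input. Under (1), we prove the following ratios. The algorithms are randomized, and in every row $\Delta$ is the optimum on $m$ machines.

| Machines used | Ratio | Time | |
|---|---|---|---|
| $m+1$ | $O(\log^5n)$ | polynomial | Theorem 10 |
| $m$ | $O(\sqrt m\,n^\varepsilon)$, $\varepsilon>0$ fixed | polynomial | Theorem 14 |
| $m$ | $O(\sqrt m\log n)$ | quasi-polynomial | Theorem 14 |
| $m$ | below $3/2$ | NP-hard | Theorem 6 |

## 2 The general problem

Following [FV90], we consider

$$\min_{\sigma\in X} f(\sigma):=\psi\big(g(E(\sigma)),h(T(\sigma))\big), \tag{2}$$

where $g$ and $h$ are nondecreasing and $\psi$ is nondecreasing in each argument. The next lemma is an approximate form of their translation theorem.

**Lemma 5** *Let $\eta$ be a schedule on any number of machines with $E(\eta)=0$ and $W:=T(\eta)\le\rho\Delta$. Let $\eta_x$ be $\eta$ moved $x$ units earlier. For every $\sigma\in X$ there is an $x\in[0,W]$ with $E(\eta_x)\le\rho E(\sigma)$ and $T(\eta_x)\le\rho T(\sigma)$. Moreover, if $x^*$ minimizes $\psi(g(x),h(W-x))$ on $[0,W]$, then*

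$$f(\eta_{x^*})\le\psi\big(g(\rho E(\sigma)),h(\rho T(\sigma))\big)\quad\text{for all }\sigma\in X. \tag{3}$$

**Proof** Delaying $\sigma$ by $E(\sigma)$ shows that $\Delta\le E(\sigma)+T(\sigma)$. Hence $x:=\min\{\rho E(\sigma),W\}$ satisfies $x\le\rho E(\sigma)$ and $W-x\le\rho T(\sigma)$. Both claims follow, because $E(\eta_x)\le x$ and $T(\eta_x)\le W-x$ for all $x\in[0,W]$. □

Assumption (1) can be weakened to $d_j\le r_j+p_j$. The lateness of a job that is not early is then the sum of two nonnegative terms, its waiting time and $r_j+p_j-d_j$. So a ratio $\rho$ for the maximum waiting time gives a ratio $\rho+1$ for the maximum lateness, and Lemma 5 holds with $\rho+1$. For arbitrary due dates no finite ratio is possible on $m$ machines unless P = NP. Indeed, deciding whether all jobs fit into their target intervals is NP-complete already for $m=1$ [GJ79].

Even under (1), the result of Example 1 does not extend to several machines. The next theorem is a version of the hardness result in Example 3 in which all slacks are equal.

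**Theorem 6** *Under (1), with $m$ part of the input, it is NP-hard to distinguish $\Delta\le2$ from $\Delta\ge3$.*

**Proof** We use the restricted timetable problem, which is NP-complete [EIS76]. Its input is a bipartite graph with sides $U$ and $V$ and, for each $u\in U$, a set $A_u\subseteq\{0,1,2\}$ of size $\deg u$. The edges must be coloured so that those at $u$ receive each colour of $A_u$ once, and those at each $v\in V$ receive distinct colours.

Let $n_c$ be the number of sets $A_u$ containing colour $c$. We may assume $n_c\le|V|$ and $\deg v\le3$, since otherwise the answer is no. Add a vertex to $U$ whose list is the multiset with $|V|-n_c$ copies of each $c$, and join it to each $v$ by $3-\deg v$ edges. This does not change the answer, because the new edges can take the colours missing at the vertices of $V$.

Give the vertices distinct times $t_u,t_v\in\{10,20,\dots\}$, with all of $U$ before all of $V$. Let $Z$ be the last of these times plus 10, and put $m:=3|V|$. Create $m$ jobs of each of three kinds:

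- an opening job with target interval $[0,t_u+c]$ for each $u$ and each $c\in A_u$;
- an edge job with target interval $[t_u,t_v]$ for each edge $uv$;
-a closing job with target interval $[t_v+c-2,Z]$ for each $v$ and each $c\in\{0,1,2\}$.

Given a colouring, an edge $uv$ of colour $c$ shares a machine with an opening job $(u,c)$ and the closing job $(v,c)$. These three jobs wait for $0$, $c$ and $2$, so $\Delta\le2$.

Conversely, suppose no job is early or waits more than 2. All jobs of one kind are then running at a common time, so each machine has one job of each kind, in the order listed. If a machine has the jobs $(u',c)$, $uv$ and $(v',c')$, the waiting time $w$ of its edge job satisfies

$$t_{u'}-t_u+c\ \le\ w\ \le\ t_{v'}-t_v+c'.$$

Summed over all machines, both outer expressions equal $3|V|$. So equality holds everywhere, which forces $u'=u$, $v'=v$ and $c=w=c'$. The waiting times therefore form a valid colouring. Since $\Delta$ is an integer, the theorem follows. □

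We have $\Delta=0$ exactly when no point lies in more than $m$ of the intervals $[r_j,d_j)$, and this case is solved by interval colouring. Otherwise $1\le\Delta\le\sum_jp_j$. We divide the data by each power of two up to $2\sum_jp_j$, run our algorithm on each scaled instance, and keep the best schedule found. One of these instances has $1/2<\Delta\le1$. **It therefore suffices to assume that the data are rational and $\Delta\le1$, and to bound the waiting times.**

## 3 One additional machine

We first choose provisional start times that overload $m$ machines only slightly. Following these times directly would produce the drift of Example 4. To prevent it, we keep one machine in reserve and exchange it at random with the working machines.

The first lemma uses the rounding method of [BF81, KLR+87]. Haar functions are a standard tool in interval discrepancy; see for instance [BJSS20].

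**Lemma 7** *If $\Delta\le1$, we can compute in polynomial time start times $s_j\in[r_j,r_j+3]$ and a number $1\le K=O(\log^2n)$ such that the load $P(t):=\#\{j\mid s_j\le t<s_j+p_j\}$ satisfies*

$$P(t)\le m+K,\qquad \int_JP\le(m+\tfrac12)|J|+K \tag{4}$$

*for every $t$ and every bounded interval $J$.*

**Proof** Let $\gamma$ be the power of two in $(1/(2n),1/n]$, and round each $r_j$ and $p_j$ up to a multiple of $\gamma$. Keep the job sequences of an optimal schedule and start each job as early as possible. Each start time grows by at most $n\gamma\le1$, so the rounded instance has a schedule with

$$S_j\in\{r_j,r_j+\gamma,\dots,r_j+2\}.$$

We choose $s_j$ from this set and prove (4) for the rounded data. Restoring the original lengths can only lower the load.

By linear programming we find $y_{js}\ge0$ with $\sum_sy_{js}=1$ for each $j$ and

$$P_y:=\sum_{j,s}y_{js}\mathbf 1_{[s,s+p_j)}\le m .$$

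This inequality need only be imposed at the possible start times.

Let $L\ge1$ be the least power of two with $L\ge4D$, where $D:=\log_2(L/\gamma)+4$. Then $D=O(\log n)$ and $L<8D$. Divide the line into blocks $[zL,(z+1)L)$, $z\in\mathbb Z$. For each dyadic interval $I$ with $2\gamma\le|I|\le L$, let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Form a matrix with columns $(j,s)$, a row for each such $I$ and a row for each block $B$. The entries are, respectively,

$$\frac1{|I|}\int\chi_I\mathbf 1_{[s,s+p_j)}\qquad\text{and}\qquad\int_B\big(\mathbf 1_{[s,s+p_j)}-\mathbf 1_{[r_j,r_j+p_j)}\big).$$

An entry of the first kind has absolute value at most $1/2$, and vanishes unless $s$ or $s+p_j$ is interior to $I$. The entries of the second kind in one column have total absolute value at most 4. Hence each column has $\ell_1$ norm at most $D$, and only polynomially many rows are nonzero.

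Let $\Phi$ be the set of fractional variables. Call a row heavy if its entries on $\Phi$ have $\ell_1$ norm greater than $2D$. While $\Phi\ne\emptyset$, fewer than $|\Phi|/2$ rows are heavy, and at most $|\Phi|/2$ assignment equations involve $\Phi$. Fix the integral variables, keep these equations and the values of the heavy rows, and move to a vertex of the resulting polytope. This makes $\Phi$ smaller. Once a row ceases to be heavy, its value changes by at most $2D$. We thus reach an integral solution, defining the $s_j$, in which every row has changed by at most $2D$.

On each block, the Haar expansion of $P-P_y$ is a constant of absolute value at most $2D/L\le1/2$, plus $\sum_Ic_I\chi_I$ with $|c_I|\le2D$. Therefore $P-P_y\le2D^2$. Also $\int_J\chi_I$ vanishes unless an endpoint of $J$ is interior to $I$, and it is at most $|I|/2$ in absolute value. Therefore

$$\int_J(P-P_y)\le|J|/2+4DL .$$

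We take $K:=32D^2$. □

Renumber the jobs so that $s_1\le\dots\le s_n$, and put $e_j:=s_j+p_j$. Let $H_0$ be the multiset consisting of $m$ copies of $s_1$. Obtain $H_j$ from $H_{j-1}$ by inserting $e_j$ and then removing a smallest element $b_j$. Put $u_j:=b_j-s_j$. This is the delay, or if negative the idle time, that would arise at job $j$ if all earlier jobs had kept their provisional times.

**Lemma 8** *For $i\le j$ we have $u_j\le2K$ and $\sum_{l=i}^ju_l^+\le K(s_j-s_i+2K)$. If $u_j>0$, we also have*

$$\sum_{l=i}^ju_l\le\tfrac12(s_j-s_i)+2K .$$

**Proof** The multiset $H_j$ holds the $m$ largest values seen so far. Suppose $u_j>0$, and let $z:=\max_{l\le j}b_l$, so that $s_j<z\le\min H_j$. The value $z$ and the elements of $H_j$ are the ends of $m+1$ different jobs, all running throughout $[s_j,z)$. By (4), $z\le s_j+2K$. In particular $u_j\le2K$.

Writing $\Sigma H$ for the sum of a multiset, we have

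$$\sum_{l=i}^ju_l=\sum_{l=i}^jp_l+\Sigma H_{i-1}-\Sigma H_j,$$

$$\Sigma H_{i-1}\le ms_i+\sum_{l<i}(e_l-s_i)^+,\qquad \Sigma H_j=mz+\sum_{l\le j}(e_l-z)^+ .$$

The quantity $\sum_{l=i}^jp_l+\sum_{l<i}(e_l-s_i)^+-\sum_{l\le j}(e_l-z)^+$ is the work done by jobs $1,\dots,j$ during $[s_i,z)$. Hence

$$\sum_{l=i}^ju_l\le\int_{s_i}^z(P-m)\le\tfrac12(z-s_i)+K\le\tfrac12(s_j-s_i)+2K .$$

Now suppose a point $t$ lies in $c\ge1$ of the intervals $[s_l,b_l)$, and let $l^*$ be the largest of their indices. These $c$ values $b_l$ and the $m$ elements of $H_{l^*}$ are ends of different jobs running at time $t$. So $c\le K$ by (4). For $i\le l\le j$ the intervals lie in $[s_i,s_j+2K)$, which gives the bound on $\sum u_l^+$. □

We charge the $u_j$ to a single queue, with a small surcharge. Put $\theta:=1/(4K)$ and $\beta_0:=s_1$, and define

$$Q_j:=(\beta_{j-1}-s_j)^+,\qquad x_j:=\max\Big\{u_j,\frac{-Q_j}{1-\theta}\Big\},\qquad q_j:=\frac{|x_j|}{8K},$$

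$$\beta_j:=s_j+Q_j+x_j+2q_j .$$

**Lemma 9** *For every $j$ we have $Q_j\le3K$, $|x_j|\le4K$ and $q_j\le1/2$.*

**Proof** Let $R_j:=\beta_j-s_j$ and $\tilde u_j:=u_j+\theta|u_j|=(1-\theta)u_j+2\theta u_j^+$. Since $2q_j=\theta|x_j|$, we have $R_j=(Q_j+\tilde u_j)^+$. Induction gives

$$R_j=\Big(\max_{i\le j}\Big[\sum_{l=i}^j\tilde u_l-(s_j-s_i)\Big]\Big)^+ .$$

If $u_j>0$, Lemma 8 bounds each bracket by $3K$. If $u_j\le0$, then $R_j\le Q_j$. As $Q_1=0$ and $Q_j\le R_{j-1}$, all $R_j$ and $Q_j$ are at most $3K$. The other bounds follow from $u_j\le2K$ and $\theta\le1/4$. □

The $m+1$ machines occupy $m$ *working slots* and one *reserve slot*. After job $j$, the working slots carry the elements of $H_j$ as their *reference times*, and the reserve slot carries $\beta_j$. The procedure is as follows.

**Step 1** Compute the $s_j$ by Lemma 7, and then the $b_j$, $x_j$ and $q_j$.

**Step 2** For $j=1,\dots,n$, proceed as follows. If the element removed in forming $H_j$ is $e_j$ itself, give job $j$ to the machine in the reserve slot. Otherwise take the working slot whose reference time $b_j$ was removed. With probability $q_j$, independently of everything else, exchange its machine with the machine in the reserve slot. Give job $j$ to the machine now in that working slot, whose reference time becomes $e_j$.

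**Step 3** On each machine, process the jobs in index order, starting each job $j$ as early as possible but not before $s_j$.

We analyse the delay of a machine by splitting it into a forward and a backward martingale, an idea due to Lyons and Zheng [LZ88].

**Theorem 10** *Assume (1). A randomized polynomial time algorithm returns, with probability at least $1/2$, a schedule on $m+1$ machines with no early job and maximum waiting time $O(\log^5n)\,\Delta$, where $\Delta$ is the optimum on $m$ machines.*

**Proof** Assume $\Delta\le1$. The *excess* of a machine is the time at which it finishes the jobs given to it so far, minus the reference time of its slot. All machines are initially free at $s_1$, with excess zero. Let $Y$ denote the positive part of the excess. Raising a reference time does not increase $Y$.

Consider job $j$, and first raise the reserve reference to $s_j+Q_j$. Suppose the job goes to the reserve slot. Then $x_j=u_j=p_j$, so the reference grows by at least $p_j$ and $Y$ does not increase. The job starts by time $s_j+3K+Y$.

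Otherwise, raise the reference of the working slot from $b_j$ to $s_j+x_j$. Make the random exchange, and then set the two references to $s_j$ and $\beta_j$. Dropping the index $j$, the excess of each of the two machines changes by the following amount $V$.

| | ends in working slot | ends in reserve slot |
|---|---|---|
| **was in working slot** | $x$ | $-Q-2q$ |
| **was in reserve slot** | $Q$ | $-x-2q$ |

The job then starts by time $s_j+Y$. Adding it to the machine and $p_j$ to the reference leaves $Y$ unchanged.

Put $V_j:=0$ for a machine that is not one of these two, and for all machines when the job goes to the reserve slot. In every case the new $Y$ is at most $(Y+V_j)^+$. It therefore suffices to bound the sums $\sum_{l=i}^jV_l$ along each machine.

Let $\xi_l$ be the indicator of an exchange at job $l$. For one of the two machines involved, let $\iota_l$ be $+1$ if it was in the working slot and $-1$ if it was in the reserve slot. Define $o_l$ in the same way from the slot in which it ends. For a machine that is not involved, put $\iota_l=o_l=0$.

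If $q_l=0$, then $V_l=0$. If $q_l>0$, define $A_l$ and $B_l$ by

$$A_l+B_l=-\frac{x_l+q_l}{q_l},\qquad A_l-B_l=-\frac{Q_l+q_l}{1-q_l}.$$

By Lemma 9 the right sides have absolute values at most $9K$ and $7K$, so $|A_l|,|B_l|\le8K$. Checking the four entries of the table gives

$$V_l=\Big[A_l\iota_l(\xi_l-q_l)-\tfrac12|\iota_l|q_l\Big]+\Big[B_lo_l(\xi_l-q_l)-\tfrac12|o_l|q_l\Big]. \tag{5}$$

Put $\kappa:=1/(128K^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, any $A$ with $|A|\le8K$ satisfies

$$\mathbb E\exp\big(\kappa A(\xi_l-q_l)\big)\le\exp(\kappa^2A^2q_l)\le\exp(\kappa q_l/2). \tag{6}$$

The slots involved at each job, and the numbers $q_l,A_l,B_l$, are not random. Fix $i$ and a slot, and follow the machine that is in this slot just before job $i$. Its sign $\iota_l$ depends only on $\xi_i,\dots,\xi_{l-1}$. By (6), the exponential of $\kappa$ times the partial sums of the first bracket in (5) is a supermartingale. By the maximal inequality, these sums ever exceed $\kappa^{-1}\ln(8n^2)$ with probability at most $1/(8n^2)$.

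Next fix $j$ and a slot, and trace backwards the machine that is in this slot just after job $j$. Its sign $o_l$ depends only on $\xi_{l+1},\dots,\xi_j$. The same bound therefore holds for the second bracket, summed from $j$ downwards.

There are $2n(m+1)\le2n^2$ such events. With probability at least $3/4$ none occurs, and then $Y\le2\kappa^{-1}\ln(8n^2)$ throughout. Every waiting time is then at most

$$3+3K+256K^2\ln(8n^2)=O(\log^5n).\qquad\square$$

## 4 No additional machine

The surcharge $2q_j$ in Section 3 was paid out of the spare capacity of the additional machine. On $m$ machines there may be no idle time at all, so we need a different argument.

We solve a moment relaxation of the kind introduced in [SA90]. Its solution need not describe a probability distribution, but it nearly does once each machine has been translated by an independent Gaussian amount. Truncated Hermite expansions of this kind are familiar from the low-degree method in statistics [KWB19]. The idea of steering a random walk so that its state keeps a Gaussian law appears in [LSS22].

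Fix an integer $k\ge2$ and a number $s\ge4\sqrt{km}$, and put $\delta:=(4\sqrt{km}/s)^k$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. The Hermite polynomials are defined by $\varphi\,\mathrm{He}_\alpha=(-\partial)^\alpha\varphi$. They are orthogonal in $L^2(\varphi)$, with $\int\mathrm{He}_\alpha^2\,\varphi=\alpha!$. We use the hypercontractive inequality [Jan97, Theorem 5.10]: a polynomial $v$ of degree at most $\ell$ satisfies

$$\|v\|_{L^k(\varphi)}\le(k-1)^{\ell/2}\|v\|_{L^2(\varphi)} .$$

For a linear functional $M$ on the polynomials of degree at most $k$, define

$$w_M(y):=\sum_{|\alpha|\le k}\frac{M(x^\alpha)}{s^{|\alpha|}\alpha!}\,\mathrm{He}_\alpha(y).$$

Call $M$ *admissible* if $|M(x^\alpha)|\le M(1)$ for all $|\alpha|\le k$. Sums of admissible functionals are admissible. For such an $M$, let $\hat w_M$ be $w_M$ truncated to the interval $[\frac12M(1),\frac32M(1)]$.

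A *move* is a map $F(x)=\Pi x+v$, where $\Pi$ is a permutation matrix and $\|v\|_\infty\le2$. We put $(FM)(p):=M(p\circ F)$ and $\tilde F(y):=\Pi y+v/s$. The image of a signed density $\mu$ under $\tilde F$ is written $\tilde F\mu$.

**Lemma 11** *If $M$ is admissible and $F$ is a move, then*

$$\|\tilde F(\varphi w_M)-\varphi w_{FM}\|_1\le\delta M(1),\qquad\|\varphi w_M-\varphi\hat w_M\|_1\le\delta M(1).$$

**Proof** If $M(1)=0$ then $M=0$, so we may assume $M(1)=1$. The construction commutes with permutations of coordinates, so we may also assume $\Pi=I$. Taylor's formula for $(\varphi\,\mathrm{He}_\alpha)(y-v/s)$ gives

$$\tilde F(\varphi w_M)=\varphi\sum_\omega\frac{c_\omega}{s^{|\omega|}\omega!}\,\mathrm{He}_\omega,\qquad c_\omega:=\sum_{\alpha\le\omega,\ |\alpha|\le k}\binom\omega\alpha M(x^\alpha)\,v^{\omega-\alpha}.$$

We have $|c_\omega|\le3^{|\omega|}$ for all $\omega$, and $c_\omega=(FM)(x^\omega)$ for $|\omega|\le k$. Since $\sum_{|\omega|=\ell}1/\omega!=m^\ell/\ell!$, the part of the series with $|\omega|>k$ has squared $L^2(\varphi)$ norm at most

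$$\sum_{\ell>k}\frac{(9m/s^2)^\ell}{\ell!}\le(9m/s^2)^k\le\delta^2 .$$

This proves the first inequality.

The terms of $w_M$ with $|\alpha|=\ell$ have, together, $L^2(\varphi)$ norm at most $(\sqrt m/s)^\ell$. By hypercontractivity,

$$\|w_M-1\|_{L^k(\varphi)}\le\sum_{\ell\ge1}(\sqrt{km}/s)^\ell\le2\sqrt{km}/s .$$

The second inequality follows from $|w_M-\hat w_M|=(|w_M-1|-\frac12)^+\le(2|w_M-1|)^k$. □

**Lemma 12** *Let $\mathcal F_1,\dots,\mathcal F_\tau$ be finite sets of moves with rational data. A choice of moves $F_t\in\mathcal F_t$ defines a trajectory by $x_0:=0$ and $x_t:=F_t(x_{t-1})$. Suppose that some choice keeps $\|x_t\|_\infty\le1$ for all $t$. Then a randomized algorithm finds, with probability at least $1/2$, a choice with*

$$\max_t\|x_t\|_\infty=O\Big(\tau^{2/k}\sqrt{km\log(2m\tau)}\Big).$$

*Its running time is polynomial in the input length and in $\binom{m+k}k$.*

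**Proof** Take $s:=\lceil4\sqrt{km}\,(80\tau^2)^{1/k}\rceil$, so that $\delta\le1/(80\tau^2)$. Let $\mathcal F_{\tau+1}$ contain only the identity. We look for admissible functionals $M_{t,F}$, for $F\in\mathcal F_t$, such that $\sum_FM_{1,F}$ is evaluation at $0$ and

$$\sum_{F\in\mathcal F_t}FM_{t,F}=\sum_{F\in\mathcal F_{t+1}}M_{t+1,F}\qquad(1\le t\le\tau). \tag{7}$$

This is a linear program in the numbers $M_{t,F}(x^\alpha)$. It is feasible: along the assumed trajectory, let $M_{t,F_t}$ be evaluation at $x_{t-1}$ and let all other functionals be zero. Every solution has $\sum_FM_{t,F}(1)=1$ for each $t$.

Write $w_{t,F}$ and $\hat w_{t,F}$ for the functions belonging to $M_{t,F}$. Draw $y_0$ from $\varphi$. At step $t$, choose $F\in\mathcal F_t$ with probability proportional to $\hat w_{t,F}(y_{t-1})$, and put $y_t:=\tilde F(y_{t-1})$. These weights are nonnegative and sum to at least $1/2$. Let $\mathcal K_t$ be the resulting Markov kernel, let $\nu_t$ be the density of $y_t$, and put

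$$\mu_t:=\varphi\sum_Fw_{t+1,F},\qquad\hat\mu_t:=\varphi\sum_F\hat w_{t+1,F}.$$

Then $\nu_0=\mu_0=\varphi$, and Lemma 11 gives $\|\mu_t-\hat\mu_t\|_1\le\delta$. By the choice of the probabilities,

$$\mathcal K_t\hat\mu_{t-1}=\sum_F\tilde F(\varphi\hat w_{t,F}).$$

By both parts of Lemma 11 and by (7), this is within $2\delta$ of $\mu_t$ in $L^1$. A Markov kernel does not increase the $L^1$ norm of a signed density, so induction gives $\|\nu_t-\mu_t\|_1\le3t\delta$.

Let $R:=\sqrt{2\ln(60m\tau)}$. Since $\hat\mu_t\le\frac32\varphi$,

$$\Pr\big[\|y_t\|_\infty>R\big]\le3me^{-R^2/2}+4\tau\delta\le\frac1{10\tau}.$$

With probability at least $4/5$, therefore, $\|y_t\|_\infty\le R$ for all $0\le t\le\tau$. The chosen moves satisfy $y_t=\Pi_ty_0+x_t/s$ for some permutation matrix $\Pi_t$. Hence $\|x_t\|_\infty\le2Rs$, which is the stated bound.

Finite precision suffices. On the cube $\|y\|_\infty\le R+1$, the probabilities of the choices are Lipschitz functions of $y$, with a constant whose logarithm is polynomially bounded. The maps $\tilde F$ are isometries. So polynomially many bits of $y_0$ reproduce the successful runs, except with probability $1/10$. □

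It remains to express the scheduling problem in terms of moves.

**Lemma 13** *If $\Delta\le1$, we can construct in polynomial time sets $\mathcal F_1,\dots,\mathcal F_\tau$, with $\tau=n(m+1)$, that satisfy the hypothesis of Lemma 12. Any choice of moves with $\max_t\|x_t\|_\infty\le\lambda$ yields a schedule on $m$ machines with no early job and maximum waiting time at most $16\lambda+1$.*

**Proof** Put $t_j:=r_j+\frac12\min\{p_j,2\}$, and renumber the jobs so that $t_1\le\dots\le t_n$.

We first put an optimal schedule into a normal form. Keep its assignment to machines, make each machine available at $t_1$, and process its jobs in index order. Start job $j$ at the first time, not before $t_j$, that follows the moment its machine becomes free by a nonnegative integer. We claim that the new start times satisfy

$$t_j\le S_j\le t_j+4 . \tag{8}$$

Let $i$ be the first job in the uninterrupted run of jobs ending with $j$. Then $S_i<t_i+1$. Consider a job $l$ on this machine with $i\le l<j$. In the optimal schedule it starts no earlier than $r_l\ge t_i-1$. If it precedes $j$ there, it ends by $r_j+1\le t_j+1$. If it follows $j$, then $p_l<2$, since otherwise

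$$t_j<r_j+p_j\le r_l+1=t_l,$$

contrary to $l<j$. In that case it ends by $r_l+1+p_l\le t_j+2$. The total length of these jobs is therefore at most $t_j-t_i+3$, and (8) follows.

Now place the machines in $m$ slots. Slot $i$ has an actual time $a_i$, at which its machine becomes free, and a reference time $b_i$. All these times are initially $t_1$. For each job $j$ in turn, we make $m$ waiting steps and one job step.

- In the waiting step of slot $i$, we add a nonnegative integer of our choice to $a_i$ and replace $b_i$ by $\max\{b_i,t_j\}$.
- In the job step, let $i_j$ be the first slot with the smallest reference time. We choose a slot $i'$, possibly $i_j$ itself, and exchange the machines of slots $i'$ and $i_j$. Job $j$ starts at the new value of $a_{i_j}$. We then add $p_j$ to $a_{i_j}$ and set $b_{i_j}:=t_j+p_j$.

The reference times do not depend on our choices. Each choice therefore acts on $x:=(a-b)/8$ as a known map $x\mapsto\Pi x+v$. Keep only the choices with $\|v\|_\infty\le2$. There are at most 33 of them in a waiting step and at most $m$ in a job step.

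We check that the normal form gives a trajectory with $\|x\|_\infty\le1$. Such a trajectory automatically uses only retained choices. In each waiting step, add the least nonnegative integer that makes $a_i\ge t_j$. In each job step, let $i'$ be the slot of the machine that processes $j$. We show that every slot always satisfies one of the conditions

$$\text{(A)}\quad b_i\le a_i\le b_i+4,\qquad\qquad\text{(B)}\quad t\le b_i\le t+4\ \text{ and }\ t\le a_i\le t+8,$$

where $t$ is the value $t_j$ used in the slot's latest waiting step.

Condition (A) holds initially, and a waiting step preserves each condition. Just before a job step, all $a_i$ and $b_i$ are at least $t_j$, and $a_{i'}\le t_j+4$ by (8). Under either condition it follows that $b_{i'}\le t_j+4$. Hence $b_{i_j}\le t_j+4$, and so $a_{i_j}\le t_j+8$. After the step, slot $i_j$ satisfies (A) by (8), and slot $i'$, if different, satisfies (B). Both conditions imply $|a_i-b_i|\le8$.

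Finally, any sequence of choices defines a schedule on $m$ machines. Just after the job step of $j$ we have $a_{i_j}-b_{i_j}=S_j-t_j$, so $|S_j-t_j|\le8\lambda$. Since $r_j\le t_j\le r_j+1$, delaying the whole schedule by $8\lambda$ completes the proof. □

**Theorem 14** *Assume (1), and let $k\ge2$ be an integer. A randomized algorithm returns, with probability at least $1/2$, a schedule on $m$ machines with no early job and maximum waiting time*

$$O\big(n^{4/k}\sqrt{km\log n}\,\big)\,\Delta ,$$

*in time polynomial in the input length and in $\binom{m+k}k$. In particular:*

- *(a) for each fixed $\varepsilon>0$, the ratio $O(\sqrt m\,n^\varepsilon)$ is achieved in polynomial time;*
- *(b) the ratio $O(\sqrt m\log n)$ is achieved in time $(m+1)^{O(\log n)}$ times a polynomial in the input length.*

**Proof** Combine Lemmas 12 and 13, noting that $\tau\le n^2$. For (a), take $k=\lceil5/\varepsilon\rceil+1$. For (b), take $k=\lceil\log_2n\rceil+1$. □

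**Corollary 15** *Assume (1), and let $\rho$ be the ratio in Theorem 10 or Theorem 14. The schedule found by that theorem, on $m+1$ or $m$ machines respectively, does not depend on $\psi$, $g$ or $h$. For each problem (2), any minimizer $x^*$ as in Lemma 5 gives a translate of it that satisfies (3).*

For example, the ratios of Theorems 10 and 14 hold for $\max\{E,T\}$ and for every weighted sum of $E$ and $T$ with nonnegative weights.

Our results do not determine the best ratio on exactly $m$ machines. The lower bound there is $3/2$, while the upper bounds grow like $\sqrt m$. Theorem 6 gives no lower bound when an additional machine is allowed, and we do not know whether the ratio in Theorem 10 can be made constant.

## References

[BCM98] M.A. Bender, S. Chakrabarti, and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. In *Proc. 9th SODA*, 270–279, 1998.

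[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[BJSS20] N. Bansal, H. Jiang, S. Singla, and M. Sinha. Online vector balancing and geometric discrepancy. In *Proc. 52nd STOC*, 2020.

[BNS17] R. van Bevern, R. Niedermeier, and O. Suchý. A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack. *Journal of Scheduling*, 20:255–265, 2017.

[CEH+04] M. Cieliebak, T. Erlebach, F. Hennecke, B. Weber, and P. Widmayer. Scheduling with release times and deadlines on a minimum number of machines. In *Proc. IFIP TCS*, 209–222, 2004.

[EIS76] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5:691–703, 1976.

[ET04] L. Epstein and T. Tassa. Approximation schemes for the min-max starting time problem. *Acta Informatica*, 40:657–674, 2004.

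[FV90] M.C. Ferris and M. Vlach. Scheduling with earliness and tardiness penalties. Computer Sciences Technical Report 925, University of Wisconsin, Madison, 1990.

[GJ79] M.R. Garey and D.S. Johnson. *Computers and Intractability.* Freeman, San Francisco, 1979.

[GTW88] M.R. Garey, R.E. Tarjan, and G.T. Wilfong. One-processor scheduling with symmetric earliness and tardiness penalties. *Mathematics of Operations Research*, 13:330–348, 1988.

[Gus84] D. Gusfield. Bounds for naive multiple machine scheduling with release times and deadlines. *Journal of Algorithms*, 5:1–6, 1984.

[Jan97] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[KLR+87] R.M. Karp, F.T. Leighton, R.L. Rivest, C.D. Thompson, U.V. Vazirani, and V.V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.

[KWB19] D. Kunisky, A.S. Wein, and A.S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

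[LSS22] Y.P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *Proc. 13th ITCS*, 2022.

[LZ88] T.J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.

[Mas04] M. Mastrolilli. Scheduling to minimize max flow time: off-line and on-line algorithms. *International Journal of Foundations of Computer Science*, 15:385–401, 2004.

[SA90] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
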